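\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\sf T}}

\begin{document}
\title{Federated Learning with Bounded Relative Reconstruction Error: The Exact Minimax Rate under One-Sided Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-20mm}

\begin{abstract}
Receivers for wireless federated learning are commonly judged by the normalized error of the gradient that they reconstruct. In this paper, we determine the best convergence guarantee that this figure of merit can support. The aggregated gradient is unbiased with relative variance at most $\psi$. The parameter server sees only a reconstruction, whose normalized squared error is at most $\epsilon<1$ in every round and is otherwise arbitrary. Jeon, Amiri, and Lee proved an $\mathcal{O}(1/\sqrt{T})$ rate in this setting when $\epsilon<1/(1+\psi)$. We consider losses with initial gap $\Delta$ that satisfy the quadratic upper bound with constant $\beta$, which is the only form of smoothness used in their proof. The best dimension-free guarantee on the expected squared gradient norm after $T$ rounds, over all randomized algorithms, is exactly $2\beta\Delta/(1+c^2T)$, where $c=(\sqrt{1-\epsilon}-\sqrt{\epsilon\psi})_+/\sqrt{1+\psi}$. A constant learning rate attains it. For losses with $\beta$-Lipschitz gradient, the same expression is optimal up to an absolute constant. In particular, no algorithm has a vanishing dimension-free guarantee once $\epsilon\ge1/(1+\psi)$.
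\end{abstract}

\begin{IEEEkeywords}
Federated learning, gradient reconstruction, convergence rate, minimax lower bound, nonconvex optimization.
\end{IEEEkeywords}

\section{Introduction}
In federated learning, a parameter server (PS) trains a model from gradients that devices compute on their own data \cite{McMahan}. Over a wireless uplink, these gradients are compressed, superposed, and corrupted by noise \cite{Amiri,JAL}. The PS therefore works with a reconstruction of the aggregated gradient, which is itself a noisy estimate of the gradient of the loss. A system designer needs to know how accurate this reconstruction must be.

Jeon, Amiri, and Lee \cite{JAL} gave a sufficient condition in their study of multiple-input multiple-output (MIMO) multiple access channels. Let the loss be $\beta$-smooth with initial gap $\Delta$. Let the aggregated gradient be unbiased with relative variance at most $\psi$, and let the normalized squared reconstruction error never exceed $\epsilon$. If $\epsilon(1+\psi)<1$, then \cite[Theorem~2]{JAL}, with its learning rate optimized, bounds the expected average squared gradient norm of stochastic gradient descent (SGD) over $T$ rounds by
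\begin{align}\label{eq:source}
\frac{16(1+\epsilon)(1+\psi)}{\{1-\epsilon(1+\psi)\}^2}\cdot\frac{\beta\Delta}{\sqrt{T}}.
\end{align}
This leaves open whether the threshold $1/(1+\psi)$ and the slowdown near it belong to SGD or to the problem itself. A PS could use momentum, normalization, or filtering across rounds, and it could try to exploit the fact that the error is bounded in every round.

On the achievability side, it is well known that a constant learning rate gives an $\mathcal{O}(1/T)$ rate when the noise and a sufficiently small bias are proportional to the gradient \cite{Bottou,Vaswani,Ajalloeian}. Tight analyses are also available for particular methods. They cover SGD with additive noise \cite{Drori}, gradient descent on nonconvex losses \cite{Abbas}, including losses with different upper and lower curvature bounds \cite{Rotaru}, and line search along inexact directions on strongly convex losses \cite{deKlerk}. These analyses do not determine what an arbitrary algorithm can achieve in the setting above.

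On the converse side, Carmon \emph{et al.} \cite{Carmon} proved a lower bound of order $\beta\Delta/T$ for exact gradients, and Arjevani \emph{et al.} \cite{Arjevani} treated unbiased noise of bounded variance. Vasin and Gasnikov \cite{Vasin} recently obtained lower bounds for linear-span methods with deterministic relative error on convex problems. The closest work is that of Huang \emph{et al.} \cite{Huang}. For zero-respecting algorithms, they proved lower bounds of order $(1+\psi)\beta\Delta/T$ under unbiased compression and $\beta\Delta/\{(1-\epsilon)T\}$ under compression that is contractive in mean square. These bounds treat the two impairments separately. Even the product of their two slowdown factors stays finite at the threshold of \cite{JAL}.

In this work, we treat the two impairments jointly and find that they combine by \emph{addition of angles}. The variance corresponds to the angle $\arctan\sqrt{\psi}$, and the reconstruction error to the angle $\arcsin\sqrt{\epsilon}$. Let $c$ be the positive part of the cosine of their sum. Our contributions are as follows:
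\begin{itemize}
\item We determine the dimension-free minimax risk for losses that satisfy the quadratic upper bound used in \cite{JAL}. It equals $2\beta\Delta/(1+c^2T)$ for every $T$, $\psi\ge0$, and $0\le\epsilon<1$. The lower bound, which is our main result, applies to all randomized algorithms. It shows that SGD with a suitable constant learning rate is optimal, including the constant.
\item We prove that the same expression is optimal up to an absolute constant for losses with Lipschitz gradient. To our knowledge, the optimal joint dependence on $\epsilon$ and $\psi$ was not known even in order.
\item We show that the threshold also matters in fixed dimension. If $\epsilon(1+\psi)\ge1$ and the model has $\bar N\ge2$ parameters, no guarantee decays faster than $T^{-1/(\bar N-1)}$, even for convex losses with Lipschitz gradient.
\end{itemize}
These results describe what can be deduced from the hypotheses of \cite[Theorem~2]{JAL}. They do not assert that the particular receiver of \cite{JAL} makes worst-case errors.

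\subsubsection*{Notation}
Boldface letters are vectors or matrices, $\|\cdot\|$ is the Euclidean norm, and $(a)_+=\max\{a,0\}$. The distance from ${\bf x}$ to a subspace $\mathcal{A}$ is ${\rm dist}({\bf x},\mathcal{A})$.

\section{System Model}
In this section, we state the learning model and define the best guarantee that an algorithm can offer in it.

\subsection{Learning Framework}
Let $F:\R^{\bar N}\to\R$ be a differentiable global loss. In round $t\in\{1,\ldots,T\}$, the PS broadcasts a parameter vector ${\bf w}_t$. The devices' gradients have aggregate ${\bf g}_t$, and the PS obtains a reconstruction $\hat{\bf g}_t$. After round $T$, the PS selects a final vector ${\bf w}_{T+1}$. We call ${\bf w}_1,\ldots,{\bf w}_{T+1}$ the \emph{queries}.

An \emph{algorithm} selects each ${\bf w}_t$ as an arbitrary measurable function of a random seed and $\hat{\bf g}_1,\ldots,\hat{\bf g}_{t-1}$. An \emph{uplink} specifies the distribution of $({\bf g}_t,\hat{\bf g}_t)$ given ${\bf w}_t$ and the earlier rounds, and it may vary with $t$. We write $\E_t$ for the corresponding conditional expectation. The constants $\beta,\Delta>0$, $\psi\ge0$, and $\epsilon\in[0,1)$ below are known to the PS.

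\vspace{1mm}
{\bf Assumption 1 (One-sided smoothness):} $F({\bf 0})-\inf F\le\Delta$, and for all ${\bf w},{\bf w}'$,
\begin{align}\label{eq:descent}
F({\bf w}')\le F({\bf w})+\nabla F({\bf w})\tr({\bf w}'-{\bf w})+\frac{\beta}{2}\|{\bf w}'-{\bf w}\|^2.
\end{align}

{\bf Assumption 1$'$ (Lipschitz gradient):} $F({\bf 0})-\inf F\le\Delta$, and $\nabla F$ is $\beta$-Lipschitz.

{\bf Assumption 2:} $\E_t[{\bf g}_t]=\nabla F({\bf w}_t)$ and $\E_t\|{\bf g}_t-\nabla F({\bf w}_t)\|^2\le\psi\|\nabla F({\bf w}_t)\|^2$.

{\bf Assumption 3:} $\|\hat{\bf g}_t-{\bf g}_t\|^2\le\epsilon\|{\bf g}_t\|^2$ with probability one.

{\bf Rationale:} Assumption~1$'$ implies Assumption~1, and the proof of \cite[Theorem~2]{JAL} uses smoothness only through \eqref{eq:descent}. We treat both versions. Assumption~2 is the variance condition of \cite{JAL}, also known as strong growth. Assumption~3 says that the quantity $\epsilon_{\rm max}$ of \cite{JAL} is at most $\epsilon$.

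\subsection{Minimax Risk}
The best dimension-free guarantee after $T\ge0$ rounds is
\begin{align}\label{eq:risk}
\mathcal{R}_T=\sup_{\bar N}\ \inf_{\rm algorithm}\ \sup_{F,\ {\rm uplink}}\ \E\Big[\min_{1\le t\le T+1}\|\nabla F({\bf w}_t)\|^2\Big],
\end{align}
where the inner supremum is subject to Assumptions 1--3. We define $\mathcal{R}_T^{\rm Lip}$ in the same way with Assumption~1$'$ in place of Assumption~1. A lower bound on \eqref{eq:risk} also applies to the average squared gradient norm studied in \cite{JAL}, and to any output of the PS.

Replacing $F({\bf w})$ by $aF(b{\bf w})$ multiplies $\beta$ by $ab^2$, $\Delta$ by $a$, and squared gradient norms by $a^2b^2$. Assumptions 2--3 are invariant under this scaling. Hence both risks are proportional to $\beta\Delta$, and it suffices to bound them for one convenient pair $(\beta,\Delta)$.

Throughout the paper, we use the angles
\begin{align}
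\alpha=\arctan\sqrt{\psi},\qquad\theta=\min\Big\{\arcsin\sqrt{\epsilon},\ \frac{\pi}{2}-\alpha\Big\},\qquad\phi=\alpha+\theta,
\end{align}
and the constant
\begin{align}\label{eq:c}
c=\cos\phi=\frac{\big(\sqrt{1-\epsilon}-\sqrt{\epsilon\psi}\big)_+}{\sqrt{1+\psi}}.
\end{align}
Note that $c>0$ if and only if $\epsilon(1+\psi)<1$.

\section{Worst-Case Gradient Reconstruction}\label{Sec:Uplink}
In this section, we construct the uplink behind all our lower bounds. We then describe what an arbitrary algorithm can learn from it.

\subsection{Basic Principle: Two Rotations in One Plane}
The sampling noise turns the gradient by $\alpha$, and the reconstruction turns it by a further $\theta$ in the same direction.

\vspace{1mm}
\begin{lem}\label{Lem1}
Let ${\bf n}$ be a fixed vector, and let ${\bm\xi}$ be a zero-mean random unit vector orthogonal to ${\bf n}$. Define
\begin{align}\label{eq:uplink}
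{\bf g}={\bf n}+\tan\alpha\,\|{\bf n}\|{\bm\xi},\qquad
\hat{\bf g}=\frac{\cos\theta}{\cos\alpha}\big(c\,{\bf n}+\sin\phi\,\|{\bf n}\|{\bm\xi}\big).
\end{align}
Then $\E[{\bf g}]={\bf n}$, and every realization satisfies $\|{\bf g}-{\bf n}\|^2=\psi\|{\bf n}\|^2$ and $\|\hat{\bf g}-{\bf g}\|^2\le\epsilon\|{\bf g}\|^2$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{Apdx:Lem}.
\end{IEEEproof}
\vspace{1mm}

To specify ${\bm\xi}$, we assign to each round a \emph{noise plane} with a fixed orthonormal basis. We project ${\bf n}$ onto this plane, rotate the projection by $\pi/2$ within the plane, and normalize it. If the projection is zero, we take the first basis vector instead. We then multiply by an independent fair sign.

Under \eqref{eq:uplink}, both $\|{\bf g}\|$ and $\|{\bf n}\|$ are known multiples of $\|\hat{\bf g}\|$. Our lower bounds therefore remain valid if these norms are conveyed to the PS without error.

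\subsection{Reduction to Linear Combinations}
We hide the directions that define the loss, together with the noise planes, in the columns of a random matrix. In high dimension, the PS can then reach the hidden subspace only through linear combinations of what it has received. The following lemma is a form of the random rotation argument in \cite{Woodworth,Carmon}.

\vspace{1mm}
\begin{lem}\label{Lem2}
Let ${\bf V}\in\R^{N\times L}$ be uniformly distributed over the matrices with orthonormal columns. For $t=1,\ldots,n$, a procedure selects ${\bf x}_t\in\R^N$, observes ${\bf V}\tr{\bf x}_t$, selects ${\bf a}_t\in\R^L$, and observes ${\bf u}_t={\bf V}{\bf a}_t$. Each selection is a measurable function of the earlier observations and of a seed independent of ${\bf V}$. If $N>2n$ and $0<\zeta\le1$, then with probability at least $1-\frac{2nL}{\zeta^2(N-2n)}$,
\begin{align}\label{eq:span}
{\rm dist}\big({\bf V}{\bf V}\tr{\bf x}_t,\ {\rm span}\{{\bf u}_\tau:\tau<t\}\big)\le\zeta\|{\bf x}_t\|,\quad\forall t\le n.
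\end{align}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{Apdx:Lem}.
\end{IEEEproof}

\section{Performance Analysis}
In this section, we first sharpen the convergence guarantee for SGD and then prove the matching lower bounds.

\subsection{Achievable Convergence Rate}
\begin{thm}\label{Thm1}
Under Assumptions 1--3, the iteration ${\bf w}_1={\bf 0}$, ${\bf w}_{t+1}={\bf w}_t-\eta\hat{\bf g}_t$ with
\begin{align}\label{eq:eta}
\eta=\frac{1}{\beta(1+\psi)}\bigg(1-\sqrt{\frac{\epsilon\psi}{1-\epsilon}}\bigg)_+
\end{align}
satisfies
\begin{align}\label{eq:Thm1}
\E\bigg[c^2\sum_{t=1}^T\|\nabla F({\bf w}_t)\|^2+\|\nabla F({\bf w}_{T+1})\|^2\bigg]\le2\beta\Delta.
\end{align}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{Apdx:Thm1}.
\end{IEEEproof}
\vspace{1mm}

If the PS outputs one iterate at random, with probabilities proportional to the weights in \eqref{eq:Thm1}, its expected squared gradient norm is at most $2\beta\Delta/(1+c^2T)$. The proof is the usual descent argument, arranged so that no step loses a constant. It needs Assumption~3 only in the mean-square form $\E_t\|\hat{\bf g}_t-{\bf g}_t\|^2\le\epsilon\,\E_t\|{\bf g}_t\|^2$.

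\subsection{Exact Minimax Rate}
Our main result is that Theorem~\ref{Thm1} cannot be improved under Assumptions 1--3.

\vspace{1mm}
\begin{thm}\label{Thm2}
For all $T\ge0$, $\psi\ge0$, and $0\le\epsilon<1$, the dimension-free minimax risk under Assumptions 1--3 is
\begin{align}\label{eq:Thm2}
\mathcal{R}_T=\frac{2\beta\Delta}{1+c^2T}.
\end{align}
The value is unchanged if $F$ must be infinitely differentiable and $\|{\bf g}_t-\nabla F({\bf w}_t)\|^2\le\psi\|\nabla F({\bf w}_t)\|^2$ must hold with probability one.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{Apdx:Thm2}.
\end{IEEEproof}
\vspace{1mm}

Theorem~\ref{Thm2} says that one round is worth exactly $c^2$ rounds with perfect gradients. No processing at the PS increases this number. It also makes no difference whether the two errors are bounded in every round or only in mean square. For fixed $\psi>0$,
\begin{align}
\frac{1}{c^2}\sim\frac{4\psi}{\{1-\epsilon(1+\psi)\}^2}\quad\text{as }\ \epsilon\uparrow\frac{1}{1+\psi}.
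\end{align}
Thus the quadratic divergence in \eqref{eq:source} is unavoidable, while the factor $1/\sqrt{T}$ improves to $1/T$ and no further. At and above the threshold, $\mathcal{R}_T=2\beta\Delta$, which is the guarantee available without any communication.

The hard loss is a smoothed lower envelope of paraboloids whose centers lie on paths with orthogonal steps. Whenever a query comes within unit distance of the active center, the center recedes into directions that the PS has not seen. The PS must therefore track a moving target from noisy observations. Its tracking error is governed by a scalar Riccati recursion, as in control over a Gaussian channel \cite{Tatikonda}, and each round removes at most about $c^2$ of the squared distance.

\vspace{1mm}
{\bf Remark 1 (Unbiased Reconstruction):} Suppose that, in addition, $\E_t[\hat{\bf g}_t|{\bf g}_t]={\bf g}_t$. Then $\hat{\bf g}_t$ itself satisfies Assumption~2 with constant $\psi+\epsilon(1+\psi)$. Theorem~\ref{Thm1} applies with $c^2=1/\{(1+\epsilon)(1+\psi)\}$, and there is no threshold. The threshold is therefore the price of possible bias, which the normalized error alone does not detect.

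\subsection{Losses with Lipschitz Gradient}
The loss used for Theorem~\ref{Thm2} has very large negative curvature where two paraboloids meet. Excluding such losses changes the answer by at most an absolute factor.

\vspace{1mm}
\begin{thm}\label{Thm3}
There is an absolute constant $C_0>0$ such that, for all $T\ge0$, $\psi\ge0$, and $0\le\epsilon<1$, the dimension-free minimax risk under Assumptions 1$'$, 2, and 3 satisfies
\begin{align}
\frac{C_0\beta\Delta}{1+c^2T}\le\mathcal{R}_T^{\rm Lip}\le\frac{2\beta\Delta}{1+c^2T}.
\end{align}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{Apdx:Thm3}.
\end{IEEEproof}
\vspace{1mm}

We do not determine the sharp constant in Theorem~\ref{Thm3}. It cannot always equal $2$, because for $\epsilon=\psi=0$ gradient descent attains $4\beta\Delta/(3T+2)$ on this smaller class \cite{Abbas}.

\subsection{The Threshold in Fixed Dimension}
The dimension in Theorems~\ref{Thm2} and~\ref{Thm3} grows with $T$. At and above the threshold, a simple example works in every dimension $\bar N\ge2$.

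\vspace{1mm}
\begin{thm}\label{Thm4}
Let $\epsilon(1+\psi)\ge1$ and $\bar N\ge2$. For every $T$ and every algorithm, there are a convex loss and an uplink satisfying Assumptions 1$'$, 2, and 3 such that
\begin{align}
\E\Big[\min_{1\le t\le T+1}\|\nabla F({\bf w}_t)\|^2\Big]\ge\frac{\beta\Delta}{2}(2T+2)^{-1/(\bar N-1)}.
\end{align}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{Apdx:Thm4}.
\end{IEEEproof}
\vspace{1mm}

Hence a guarantee of order $\beta\Delta/\sqrt{T}$ is impossible at the threshold as soon as $\bar N\ge4$.

\section{Numerical Results}
In this section, we evaluate \eqref{eq:c} to illustrate the size of the effect. Table~\ref{Table} lists $1/c^2$, the number of rounds that replaces one round with perfect gradients in \eqref{eq:Thm2}. The row $\epsilon=0.02$ corresponds to the level of about $-17$ dB reported in \cite{JAL} for the average normalized error. The values of $\psi$ are illustrative.

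\begin{table}[h]
\centering
\caption{The minimax slowdown factor $1/c^2$.}\label{Table}
\begin{tabular}{c||c|c|c|c}
\hline
 & $\psi=1$ & $\psi=9$ & $\psi=24$ & $\psi=49$\\
\hline\hline
$\epsilon=0$ & $2$ & $10$ & $25$ & $50$\\
$\epsilon=0.001$ & $2.13$ & $12.2$ & $35.0$ & $82.6$\\
$\epsilon=0.02$ & $2.78$ & $31.25$ & $283$ & $\infty$\\
$\epsilon=0.1$ & $5$ & $\infty$ & $\infty$ & $\infty$\\
\hline
\end{tabular}
\end{table}

At $\psi=24$, an error of $2\%$ multiplies the worst-case number of rounds by more than $11$. The product $(1+\psi)/(1-\epsilon)$ of the separate slowdown factors would suggest an increase of only $2\%$. For fixed $\psi$ and small $\epsilon$, the slowdown relative to perfect reconstruction is $1+2\sqrt{\epsilon\psi}+\mathcal{O}(\epsilon)$, so it scales with the amplitude of the error and not with its power.

\section{Conclusion}
In this paper, we have determined how far the convergence theorem of \cite{JAL} can be improved under its own hypotheses. The dimension-free minimax risk is $2\beta\Delta/(1+c^2T)$ under one-sided smoothness, and it has the same order when the gradient is Lipschitz. The threshold on the reconstruction error is necessary for every algorithm.

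Two questions remain open. One is the sharp constant for Lipschitz gradients. The other is the minimax risk below the threshold when the dimension is fixed.

\appendices
\section{Proofs of Lemmas~\ref{Lem1} and~\ref{Lem2}}\label{Apdx:Lem}
{\bf Lemma~\ref{Lem1}:} The first two claims are immediate, and so is the third if ${\bf n}={\bf 0}$. Otherwise, in the plane spanned by ${\bf n}$ and ${\bm\xi}$, the vector ${\bf g}$ has polar angle $\alpha$ and length $\|{\bf n}\|/\cos\alpha$. The vector $\hat{\bf g}$ has polar angle $\alpha+\theta$ and length $\cos\theta\,\|{\bf g}\|$. Hence $\|\hat{\bf g}-{\bf g}\|=\sin\theta\,\|{\bf g}\|\le\sqrt{\epsilon}\,\|{\bf g}\|$.

{\bf Lemma~\ref{Lem2}:} Let $\mathcal{A}_t={\rm span}\{{\bf x}_\tau,{\bf u}_\tau:\tau<t\}$, which has dimension at most $2n$. Let ${\bf e}_t$ be the normalized component of ${\bf x}_t$ orthogonal to $\mathcal{A}_t$, with ${\bf e}_t={\bf 0}$ if this component vanishes. The nonzero vectors among ${\bf e}_1,\ldots,{\bf e}_n$ are orthonormal.

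If an orthogonal matrix ${\bf O}$ fixes $\mathcal{A}_t$ pointwise, then $({\bf OV})\tr{\bf x}_\tau={\bf V}\tr{\bf x}_\tau$ and ${\bf OV}{\bf a}_\tau={\bf u}_\tau$ for all $\tau<t$. The law of ${\bf V}$ is rotation invariant. By induction over the observations, its conditional law given the seed and the first $t-1$ steps is therefore invariant under all such ${\bf O}$. Consequently, the conditional mean of $\|{\bf V}\tr{\bf e}\|^2$ is the same for all unit vectors ${\bf e}\perp\mathcal{A}_t$. The sum of $\|{\bf V}\tr{\bf e}\|^2$ over an orthonormal basis of $\mathcal{A}_t^\perp$ is at most $L$, so $\E\|{\bf V}\tr{\bf e}_t\|^2\le L/(N-2n)$. By Markov's inequality, with the stated probability,
\begin{align}\label{eq:small}
\sum_{t=1}^n\|{\bf V}\tr{\bf e}_t\|^2\le\zeta^2/2.
\end{align}

By induction on $t$, we can write ${\bf x}_t={\bf u}+{\bf e}$ with ${\bf u}\in{\rm span}\{{\bf u}_\tau:\tau<t\}$ and ${\bf e}\in{\rm span}\{{\bf e}_\tau:\tau\le t\}$. Under \eqref{eq:small}, the Cauchy--Schwarz inequality gives $\|{\bf V}\tr{\bf e}\|^2\le\zeta^2\|{\bf e}\|^2/2$. Since ${\bf u}$ lies in the column space of ${\bf V}$, we have $\|{\bf x}_t\|^2\ge\|({\bf I}-{\bf VV}\tr){\bf e}\|^2\ge\|{\bf e}\|^2/2$. Therefore $\|{\bf VV}\tr{\bf x}_t-{\bf u}\|=\|{\bf V}\tr{\bf e}\|\le\zeta\|{\bf x}_t\|$.

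\section{Proof of Theorem~\ref{Thm1}}\label{Apdx:Thm1}
Taking ${\bf w}'={\bf w}-\nabla F({\bf w})/\beta$ in \eqref{eq:descent} gives
\begin{align}\label{eq:last}
\|\nabla F({\bf w})\|^2\le2\beta\{F({\bf w})-\inf F\}.
\end{align}
This settles the case $c=0$, in which $\eta=0$. Let $c>0$, so that $\sin\theta=\sqrt{\epsilon}$. Put ${\bf n}=\nabla F({\bf w}_t)$ and $\mu=\beta\eta=\cos\alpha\cos\phi/\cos\theta$. Completing the square in \eqref{eq:descent} gives
\begin{align}\label{eq:square}
F({\bf w}_{t+1})\le F({\bf w}_t)-\frac{1}{2\beta}\big(\|{\bf n}\|^2-\|{\bf n}-\mu\hat{\bf g}_t\|^2\big).
\end{align}
By Minkowski's inequality and Assumptions 2--3,
\begin{align}
\big(\E_t\|{\bf n}-\mu\hat{\bf g}_t\|^2\big)^{1/2}
&\le\big(\E_t\|{\bf n}-\mu{\bf g}_t\|^2\big)^{1/2}+\mu\sin\theta\,\big(\E_t\|{\bf g}_t\|^2\big)^{1/2}\nonumber\\
&\le\Big(\sqrt{(1-\mu)^2+\mu^2\tan^2\alpha}+\frac{\mu\sin\theta}{\cos\alpha}\Big)\|{\bf n}\|\nonumber\\
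&\overset{(a)}{=}\frac{\sin\alpha+\cos\phi\sin\theta}{\cos\theta}\|{\bf n}\|
\overset{(b)}{=}\sin\phi\,\|{\bf n}\|.
\end{align}
Here (a) uses $1-\mu=\sin\alpha\sin\phi/\cos\theta$ and $\mu\tan\alpha=\sin\alpha\cos\phi/\cos\theta$, and (b) uses $\alpha=\phi-\theta$. Hence \eqref{eq:square} yields $\E_tF({\bf w}_{t+1})\le F({\bf w}_t)-c^2\|{\bf n}\|^2/(2\beta)$. Summing over $t$ and applying \eqref{eq:last} at ${\bf w}_{T+1}$ proves \eqref{eq:Thm1}.

\section{Proof of Theorem~\ref{Thm2}}\label{Apdx:Thm2}
The upper bound follows from Theorem~\ref{Thm1}. For the lower bound, we construct a random pair of loss and uplink whose distribution does not depend on the algorithm.

{\bf Step 1 (Parameters):} Fix $0<\ell<1/2$. Let $\nu=(1-\ell^2)\sin^2\phi$ and $\bar P=(1+3\ell)^2$, and define
\begin{align}
f(P)=\frac{c^2P^2}{c^2P+\nu}\quad(P>0),\qquad f(0)=0.
\end{align}
The function $f$ is nonnegative and nondecreasing. Let $J$ be the smallest integer with
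\begin{align}\label{eq:J}
J\ell^2>\bar P+Tf(\bar P).
\end{align}
Then $J\ell^2\to1+c^2T$ as $\ell\to0$. Put $\kappa=\ell/J$, $\omega=\kappa\ell^2/2$, and $a_j=1+\kappa j$ for $0\le j\le J$.

Let ${\bf V}\in\R^{\bar N\times(J+2T)}$ be distributed as in Lemma~\ref{Lem2}, and let ${\bf v}_1,\ldots,{\bf v}_J$ be its first $J$ columns. The remaining columns, taken in pairs, span the noise planes of the $T$ rounds. The uplink is \eqref{eq:uplink} with ${\bf n}=\nabla F({\bf w}_t)$. Its noise vectors ${\bm\xi}_1,\ldots,{\bm\xi}_T$ are orthonormal and orthogonal to every ${\bf v}_i$.

{\bf Step 2 (The loss):} Let $\mathcal{S}$ be the set of words $s=(s_1,\ldots,s_j)\in\{\pm1\}^j$ of length $|s|=j\in\{0,\ldots,J\}$. Draw independent offsets $o_s$ uniformly from $[0,\omega]$. For a word $s$ of length $j$, define
\begin{align}
{\bf p}_s=\ell\sum_{i=1}^js_i{\bf v}_i,\qquad
Q_s({\bf w})=\frac{a_j}{2}\big(\|{\bf w}-{\bf p}_s\|^2-1\big)-\frac{\ell^2}{2}\sum_{i=1}^ja_i+o_s.
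\end{align}
We smooth $\min_sQ_s$ by the standard mollification of the minimum function. Let $\vartheta_s$, $s\in\mathcal{S}$, be independent variables with a smooth even density supported in $[-1,1]$. For a width $0<\delta\le\omega$ to be chosen in Step~4, set
\begin{align}
F({\bf w})=M\big((Q_s({\bf w}))_{s\in\mathcal{S}}\big),\qquad M({\bf z})=\E_{\vartheta}\Big[\min_{s\in\mathcal{S}}(z_s+\delta\vartheta_s)\Big].
\end{align}
The function $M$ is infinitely differentiable and concave, and its gradient is a probability vector. By the chain rule, $F$ is infinitely differentiable and $\nabla^2F\preceq a_J{\bf I}=(1+\ell){\bf I}$.

The empty word gives $F({\bf 0})\le-1/2+\omega$. Also, $F\ge\min_sQ_s-\delta\ge-(1+\ell)(1+J\ell^2)/2-\delta$. Since $\delta\le\omega\le\ell/8$, every realization of $F$ satisfies Assumption~1 with
\begin{align}\label{eq:b0}
\beta_0=1+\ell,\qquad\Delta_0=\frac{(1+\ell)J\ell^2}{2}+\ell.
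\end{align}

{\bf Step 3 (Active words):} Call $s$ \emph{active} at ${\bf w}$ if it minimizes $Q_s({\bf w})$. If $s'$ of length $j$ is obtained by appending one sign to $s$, then $\|{\bf w}-{\bf p}_{s'}\|^2=\|{\bf w}-{\bf p}_s\|^2-2\ell s'_j{\bf v}_j\tr{\bf w}+\ell^2$, and so
\begin{align}\label{eq:child}
Q_{s'}({\bf w})-Q_s({\bf w})=\frac{\kappa}{2}\big(\|{\bf w}-{\bf p}_s\|^2-1\big)-a_j\ell s'_j{\bf v}_j\tr{\bf w}+o_{s'}-o_s.
\end{align}
A word $s$ of length $j$ that is active at ${\bf w}$ has the following three properties.
\begin{itemize}
\item[(P1)] \emph{If $j<J$, then $\|{\bf w}-{\bf p}_s\|^2\ge1-\ell^2$.} To see this, append a sign that makes $s'_{j+1}{\bf v}_{j+1}\tr{\bf w}\ge0$. Then \eqref{eq:child} gives $0\le\frac{\kappa}{2}(\|{\bf w}-{\bf p}_s\|^2-1)+\omega$.
\item[(P2)] \emph{If $j\ge1$ and $|{\bf v}_j\tr{\bf w}|\le\kappa\ell$, then $\|{\bf w}-{\bf p}_s\|\le1+2\ell$.} Let $s^-$ be $s$ without its last sign. From $Q_s({\bf w})\le Q_{s^-}({\bf w})$, \eqref{eq:child}, and $a_j\le3/2$, we get $\|{\bf w}-{\bf p}_{s^-}\|^2\le1+4\ell^2\le(1+\ell)^2$. The claim follows because $\|{\bf p}_s-{\bf p}_{s^-}\|=\ell$.
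\item[(P3)] \emph{If $j\ge1$, then $\|{\bf w}\|\le D$, where $D\ge1$ depends only on $\ell$ and $J$.} Indeed, $a_j\ge1+\kappa$ and $\|{\bf p}_s\|\le\ell\sqrt{J}$. Hence $Q_s({\bf w})-Q_\emptyset({\bf w})\ge\frac{\kappa}{2}\|{\bf w}\|^2-C(1+\|{\bf w}\|)$, where $C$ depends only on $\ell$ and $J$.
\end{itemize}

{\bf Step 4 (The queries avoid the smoothed region):} Call ${\bf w}$ \emph{regular} if $|Q_s({\bf w})-Q_{s'}({\bf w})|>2\delta$ for all $s\ne s'$. Near a regular point, $F$ coincides with $Q_s$ for the unique active word $s$. A point chosen independently of the offsets fails to be regular with probability at most $4|\mathcal{S}|^2\delta/\omega$.

Condition on ${\bf V}$, the seed of the algorithm, and the random signs of the uplink. For each sequence of $T$ words, run the algorithm with $\nabla F$ replaced in round $t$ by the gradient of the paraboloid named by the $t$-th word. These gradients do not involve the offsets. The queries of all these runs thus form a set $\mathcal{W}$ of at most $(T+1)|\mathcal{S}|^T$ points that does not depend on the offsets.

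Choose $\delta$ so small that $4(T+1)|\mathcal{S}|^{T+2}\delta/\omega\le\ell$. Then all points of $\mathcal{W}$ are regular with probability at least $1-\ell$. On this event, induction on $t$ shows that every true query lies in $\mathcal{W}$. Writing $s(t)$ for the word active at ${\bf w}_t$, we have
\begin{align}\label{eq:grad}
\nabla F({\bf w}_t)=a_{j_t}\big({\bf w}_t-{\bf p}_{s(t)}\big),\qquad j_t=|s(t)|,\qquad1\le t\le T+1.
\end{align}

{\bf Step 5 (Linear combinations):} At any point, regular or not, $\nabla F({\bf w})$ is a convex combination of the vectors $a_{|s|}({\bf w}-{\bf p}_s)$. The weights depend only on $\|{\bf w}\|$, ${\bf V}\tr{\bf w}$, and the offsets. By \eqref{eq:uplink}, $\hat{\bf g}_t$ is therefore a scalar multiple of ${\bf w}_t$ plus a vector ${\bf u}_t={\bf V}{\bf a}_t$. The scalar and ${\bf a}_t$ are functions of ${\bf w}_t$, ${\bf V}\tr{\bf w}_t$, and randomness independent of ${\bf V}$.

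Hence Lemma~\ref{Lem2} applies with ${\bf x}_t={\bf w}_t$ and $n=T+1$. Take $\zeta=\kappa\ell/D$, and take $\bar N$ so large that \eqref{eq:span} fails with probability at most $\ell$. From now on, assume both \eqref{eq:span} and \eqref{eq:grad}, which hold together with probability at least $1-2\ell$. Then ${\bf u}_t$ is a multiple of
\begin{align}
{\bf y}_t=c\,{\bf p}_{s(t)}-\sin\phi\,\|{\bf w}_t-{\bf p}_{s(t)}\|\,{\bm\xi}_t.
\end{align}

{\bf Step 6 (Tracking bound):} We show that $j_t<J$ for all $t\le T+1$. Let $m_0=0$, $m_t=\max_{\tau\le t}j_\tau$, and $q_t=\ell^2(m_t-m_{t-1})$. Define
\begin{align}\label{eq:P}
P_t=\inf_{\mu_1,\ldots,\mu_{t-1}\ge0}\bigg\{\sum_{k=1}^tq_k\Big(1-c\sum_{\tau=k}^{t-1}\mu_\tau\Big)_+^2+\nu\sum_{\tau=1}^{t-1}\mu_\tau^2\bigg\}.
\end{align}
Then $P_1=q_1$. In the infimum that defines $P_{t+1}$, fix $\mu_t=\mu$. If $c\mu<1$, rescale the other variables by $1-c\mu$, and otherwise set them to zero. This gives the Riccati recursion
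\begin{align}\label{eq:Riccati}
P_{t+1}=q_{t+1}+\inf_{\mu\ge0}\big\{(1-c\mu)_+^2P_t+\nu\mu^2\big\}=q_{t+1}+P_t-f(P_t).
\end{align}

We prove by induction on $t$ that $P_t\le\bar P$ and $j_t<J$. Suppose that both hold in all earlier rounds. If $q_t=0$, then $P_t\le P_{t-1}\le\bar P$ by \eqref{eq:Riccati}, with $P_0=0$.

If $q_t>0$, then $j_t=m_t>m_{t-1}$, and $\|{\bf w}_t\|\le D$ by (P3). By \eqref{eq:span}, there is a vector ${\bf y}=\sum_{\tau<t}\mu_\tau{\bf y}_\tau$, with real coefficients, such that $\|{\bf VV}\tr{\bf w}_t-{\bf y}\|\le\kappa\ell$. Every ${\bf y}_\tau$ with $\tau<t$ is orthogonal to ${\bf v}_{j_t}$, so $|{\bf v}_{j_t}\tr{\bf w}_t|\le\kappa\ell$. Property (P2) now gives
\begin{align}\label{eq:close}
\|{\bf y}-{\bf p}_{s(t)}\|\le\kappa\ell+\big\|{\bf VV}\tr({\bf w}_t-{\bf p}_{s(t)})\big\|\le1+3\ell.
\end{align}

We next bound the same distance from below, one coordinate at a time. Let $k\le t$ and $m_{k-1}<i\le m_k$. The coordinate of ${\bf p}_{s(t)}$ along ${\bf v}_i$ is $\pm\ell$. That of ${\bf y}_\tau$ is zero for $\tau<k$ and has magnitude at most $c\ell$ for $\tau\ge k$. Hence
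\begin{align}
\big|{\bf v}_i\tr({\bf y}-{\bf p}_{s(t)})\big|\ge\ell\Big(1-c\sum_{\tau=k}^{t-1}|\mu_\tau|\Big)_+.
\end{align}
For $\tau<t$, the squared coordinate of ${\bf y}-{\bf p}_{s(t)}$ along ${\bm\xi}_\tau$ is at least $\nu\mu_\tau^2$, by (P1) and $j_\tau<J$. Summing the squares of all these coordinates and comparing with \eqref{eq:P} gives $\|{\bf y}-{\bf p}_{s(t)}\|^2\ge P_t$. With \eqref{eq:close}, this proves $P_t\le\bar P$.

In both cases, summing \eqref{eq:Riccati} and using \eqref{eq:J} yields
\begin{align}
\ell^2j_t\le\sum_{k=1}^tq_k=P_t+\sum_{\tau<t}f(P_\tau)\le\bar P+Tf(\bar P)<J\ell^2.
\end{align}
This completes the induction.

{\bf Step 7 (Conclusion):} By \eqref{eq:grad} and (P1), with probability at least $1-2\ell$, all $T+1$ queries satisfy $\|\nabla F({\bf w}_t)\|^2\ge1-\ell^2$. For every algorithm, some fixed realization of ${\bf V}$ and the offsets therefore has risk at least $(1-2\ell)(1-\ell^2)$. For this realization, the only randomness left in the uplink is the sequence of fair signs. Lemma~\ref{Lem1} then gives Assumptions 2--3, including the almost sure noise bound. By scaling,
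\begin{align}
\mathcal{R}_T\ge\frac{\beta\Delta}{\beta_0\Delta_0}(1-2\ell)(1-\ell^2).
\end{align}
By \eqref{eq:b0}, $\beta_0\Delta_0\to(1+c^2T)/2$ as $\ell\to0$, which proves \eqref{eq:Thm2}.

\section{Proof of Theorem~\ref{Thm3}}\label{Apdx:Thm3}
The upper bound follows from Theorem~\ref{Thm1}. For the lower bound, we use a chain of gates in the spirit of \cite{Carmon}. Each of our gates opens only when a block of the query makes an angle below $\pi/3$ with a hidden vector. A weak estimate of that vector thus cannot open the gate, however much it is amplified.

{\bf Step 1 (The loss):} Let $B=\lfloor12c^2T\rfloor+1$ and $\bar N=BN$, and split ${\bf w}$ into blocks ${\bf x}_1,\ldots,{\bf x}_B\in\R^N$. Draw independent matrices ${\bf V}_b\in\R^{N\times(1+2T)}$ as in Lemma~\ref{Lem2}. The first column of ${\bf V}_b$ is ${\bf v}_b$, and the others span the noise planes of block $b$. The uplink applies \eqref{eq:uplink} to each block of the gradient separately. Summing Lemma~\ref{Lem1} over the blocks verifies Assumptions 2--3.

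Fix two smooth nondecreasing functions $\chi$ and $h$. The function $\chi$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The function $h$ is nonnegative, its derivative has compact support, and $h'=3$ on $[-1,1]$. Let $h_{\max}=\sup h$. Define $y_0=1$ and
\begin{align}
r_b=\sqrt{1+\|{\bf x}_b\|^2},\qquad y_b={\bf v}_b\tr{\bf x}_b-\frac{r_b}{2},\qquad
F({\bf w})=\sum_{b=1}^B\big\{r_b-\chi(y_{b-1})h(y_b)\big\}.
\end{align}
The gradients and Hessians of $r_b$ and $y_b$ have norm at most $3/2$. Hence $\nabla^2F$ is block tridiagonal with blocks of absolutely bounded norm, and $\nabla F$ is $\beta_1$-Lipschitz for an absolute constant $\beta_1$. Moreover, $F({\bf 0})-\inf F\le Bh_{\max}$. The $b$-th block of $\nabla F$ is
\begin{align}\label{eq:block}
{\bf n}_b=\Big(1+\frac{\lambda_b}{2}\Big){\bf z}_b-\lambda_b{\bf v}_b,\qquad
\lambda_b=\chi(y_{b-1})h'(y_b)+\chi'(y_b)h(y_{b+1})\ge0,
\end{align}
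where ${\bf z}_b={\bf x}_b/r_b$ and the last term is absent for $b=B$.

{\bf Step 2 (Large gradient):} We claim that $\|\nabla F({\bf w})\|\ge1/3$ whenever $y_B<1$. Let $b$ be the first index with $y_b<1$, so that $\chi(y_{b-1})=1$. If $y_b\ge-1$, then $\lambda_b\ge3$ and $\|{\bf n}_b\|\ge\lambda_b/2-1\ge1/2$. If $y_b<-1$, then
\begin{align}
{\bf v}_b\tr{\bf z}_b<\frac12-\frac{1}{r_b}\le\frac12-\frac{1}{2r_b^2}=\frac{\|{\bf z}_b\|^2}{2}.
\end{align}
Thus ${\bf n}_b\tr{\bf z}_b\ge\|{\bf z}_b\|^2$, and so $\|{\bf n}_b\|\ge\|{\bf z}_b\|$. In this case we also have $\|{\bf x}_b\|+r_b/2>1$, which forces $\|{\bf x}_b\|>2/5$ and $\|{\bf z}_b\|>1/3$.

{\bf Step 3 (Time per gate):} Say that a query \emph{hits} block $b$ if $|{\bf v}_b\tr{\bf x}_b|>\|{\bf x}_b\|/2$. If it does not, then $y_b<0$, and \eqref{eq:block} gives
\begin{align}\label{eq:nohit}
\|{\bf n}_b\|\ge\lambda_b\,{\rm dist}({\bf v}_b,{\rm span}\{{\bf x}_b\})\ge\frac{\sqrt3}{2}\lambda_b.
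\end{align}
Let $t_b$ be the index of the first query that hits block $b$, with $t_b=\infty$ if there is none, and let $t_0=1$.

We apply Lemma~\ref{Lem2} to each block, with $\zeta=1/10$ and with the other matrices included in the seed. This is legitimate for two reasons. The other blocks of $\hat{\bf g}_t$ depend on ${\bf V}_b$ only through the query and ${\bf v}_b\tr{\bf x}_b$. Block $b$ of $\hat{\bf g}_t$ is a multiple of ${\bf x}_b$ plus a multiple of
\begin{align}
{\bf u}_{b,t}=c\lambda_{b,t}{\bf v}_b-\sin\phi\,\|{\bf n}_{b,t}\|\,{\bm\xi}_{b,t},
\end{align}
with all coefficients determined by the query, ${\bf V}_b\tr{\bf x}_b$, and the seed. Here the second subscript denotes the round. For large $N$, \eqref{eq:span} holds in all blocks with probability at least $1/2$. Assume this event.

Suppose that $t_b\le T+1$. For $\tau<t_b$, the second term of $\lambda_{b,\tau}$ vanishes, and the first vanishes unless $\tau\ge t_{b-1}$. Hence at most $K_b=(t_b-t_{b-1})_+$ of these coefficients are nonzero. Apply \eqref{eq:span} at time $t_b$ and divide by the norm of the block, which is nonzero. We obtain a vector $\sum_{\tau<t_b}\mu_\tau{\bf u}_{b,\tau}$ of norm at most $11/10$ whose coordinate along ${\bf v}_b$ has magnitude at least $2/5$. Together with \eqref{eq:nohit}, this gives
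\begin{align}
c\,\Big|\sum_{\tau<t_b}\mu_\tau\lambda_{b,\tau}\Big|\ge\frac25,\qquad
\frac34\sin^2\phi\sum_{\tau<t_b}\mu_\tau^2\lambda_{b,\tau}^2\le\frac{121}{100}.
\end{align}
The first inequality forces $K_b\ge1$, so $t_{b-1}<t_b$. By the Cauchy--Schwarz inequality, the two together give $c^2K_b\ge\frac{12}{121}\sin^2\phi\ge\frac{1}{11}\sin^2\phi$. Therefore
\begin{align}\label{eq:gate}
12c^2(t_b-t_{b-1})\ge c^2+\sin^2\phi=1.
\end{align}

If $t_B\le T+1$, then \eqref{eq:gate} holds for $b=B,B-1,\ldots,1$. Summing gives $12c^2T\ge B$, which contradicts the choice of $B$. Hence $y_B<0$ at every query, and Step~2 shows that the risk, averaged over the matrices, is at least $1/18$. Since $B\le12(1+c^2T)$, scaling proves the theorem with $C_0=1/(216\beta_1h_{\max})$.

\section{Proof of Theorem~\ref{Thm4}}\label{Apdx:Thm4}
Let $G>0$ satisfy $G^2=\beta\Delta(2T+2)^{-1/(\bar N-1)}$. Draw ${\bf v}$ uniformly from the ball of radius $\Delta/G$ centered at the origin of $\R^{\bar N-1}$. Let ${\bf x}$ consist of the first $\bar N-1$ entries of ${\bf w}$, and put $r=\|{\bf x}-{\bf v}\|$. Define $F({\bf w})=\beta r^2/2$ for $r\le G/\beta$ and $F({\bf w})=Gr-G^2/(2\beta)$ otherwise. This Huber loss is convex and satisfies Assumption~1$'$, and $\|\nabla F\|=G$ whenever $r\ge G/\beta$.

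Use \eqref{eq:uplink} with ${\bm\xi}$ equal to the last coordinate vector times a fair sign. Since $\phi=\pi/2$, every query with $r\ge G/\beta$ receives $\hat{\bf g}=\sqrt{\psi}\,G{\bm\xi}$, which is independent of ${\bf v}$. Up to and including the first query with $r<G/\beta$, the true run thus agrees with a run that does not depend on ${\bf v}$. By comparing volumes, such a query occurs with probability at most
\begin{align}
(T+1)\Big(\frac{G/\beta}{\Delta/G}\Big)^{\bar N-1}=\frac12.
\end{align}
Hence the risk is at least $G^2/2$ for some ${\bf v}$.

\end{document}
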